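# The cost of splitting a noisy swarm on the sphere with a common gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ identical swarming particles with independent noises on $\mathbb S^{d-1}$, $d\ge2$. The rotation and the interaction gain are common to all particles and may be chosen by feedback. Without noise, such controls cannot divide the swarm into two arbitrarily tight clusters. We show that with noise the gain alone can, and we determine the cost. Let $N\ge20$ be even, let the initial positions be i.i.d. with a bounded density, and let $\varepsilon$ be small. Consider gains which, with probability at least $1/2$, bring the swarm within Wasserstein distance $\varepsilon$ of two equal antipodal clusters at some time before $T$. Their least $L^2$ norm is $\varepsilon^{-((d-1)(N-2)-4)}$ up to a factor $C^N$, with $C$ independent of $N$ and $\varepsilon$. For the mean-field equation no gain is large enough: a bounded initial density stays below a fixed multiple of a moving Poisson kernel, whatever the size of the common controls.

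## 1. Introduction

Alignment models on the sphere describe swarming, attitude consensus and, on the circle, synchronization. Jung and Kim [JK] recently studied optimal control of the diffusive model through a skew-symmetric matrix $\Psi(t,\omega)$ and an interaction gain $\kappa(t,\omega)$, with an $L^2$ penalty. They showed that, in a bounded class of controls, particle-level minimizers approximate mean-field minimizers.

The dependence on $\omega$ makes these controls very strong: the choice $\Psi=v\otimes\omega-\omega\otimes v$ produces any tangent field $v$. We ask what the two controls can do if they are the same for every particle but may be arbitrarily large. A large positive gain gathers the swarm and a large negative gain spreads it out. *Can a common gain divide the swarm in two, and at what cost?*

We consider
$$dx_i=\big(\Psi_tx_i+P(x_i)u_t\big)\,dt+\sqrt{2\sigma}\,P(x_i)\circ dW_i,\qquad i=1,\dots,N. \tag{1.1}$$
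Here $P(x)=I-x\otimes x$, $\sigma>0$, and the $W_i$ are independent Brownian motions in $\mathbb R^d$. The skew-symmetric matrix $\Psi_t$ and the vector $u_t$ are progressively measurable and almost surely integrable in time. The model of [JK] with position-independent controls is the case
$$u_t=\kappa_tJ_t,\qquad J_t:=\frac1N\sum_{i=1}^Nx_i(t). \tag{1.2}$$
Unlike [JK], we allow feedback. For deterministic controls, the mean-field equation is
$$\partial_tf+\nabla_\omega\cdot\big((\Psi_t\omega+P(\omega)u_t)f\big)=\sigma\Delta_\omega f \tag{1.3}$$
with $u_t=\kappa_t\int\omega f\,d\omega$, where $d\omega$ is the normalized surface measure.

Next, we define the cost. Let $N$ be even. A configuration is *$\varepsilon$-split* if, for some $e\in\mathbb S^{d-1}$ and some set $I$ of $N/2$ indices,
$$\sum_{i\in I}|x_i-e|^2+\sum_{i\notin I}|x_i+e|^2\le N\varepsilon^2. \tag{1.4}$$
Equivalently, the empirical measure is within $W_2$-distance $\varepsilon$ of $\frac12(\delta_e+\delta_{-e})$. Let $T_\varepsilon$ be the first time at which this happens, and set
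$$\mathcal C_N(\varepsilon):=\inf\Big\{\Big(\mathbb E\int_0^T\kappa_t^2\,dt\Big)^{1/2}:\ \text{(1.1)–(1.2) hold and }\mathbb P(T_\varepsilon\le T)\ge\tfrac12\Big\}.$$
The rotation $\Psi$ is free of charge. At the mean-field level we use the Poisson kernels and the associated ratio
$$\mathsf P_\zeta(\omega):=\Big(\frac{1-|\zeta|^2}{|\omega-\zeta|^2}\Big)^{d-1},\qquad \mathcal R(f):=\inf_{|\zeta|<1}\|f/\mathsf P_\zeta\|_\infty\in[1,\infty].$$

The noiseless version of our question has a known answer. The drift in (1.1) generates Möbius transformations, which preserve cross ratios and permute the Poisson kernels; see [WS, OA, MMS] for the circle and [LMS] for the sphere. The closest earlier work is that of Gong, Zheng, Toenjes and Pikovsky [GZTP]. They use this structure to exclude the formation of several clusters on the circle under any common forcing, including common noise.

Independent noise destroys these conservation laws. Its effect has been studied perturbatively [VRP], and noisy oscillators have been steered by common inputs in [MM, IKI]. A perturbative treatment cannot answer our question, because a large gain can compress the swarm until the noise reshapes it arbitrarily fast. We know of no earlier upper or lower bound for the splitting cost.

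Our upper bound exploits this effect. The controller compresses the swarm, waits for a rare fluctuation of its shape, and magnifies that fluctuation by repulsion. The main difficulty is to show that no feedback does better, uniformly in $N$. For this we construct a Lyapunov function on which the controls have no effect, by averaging products of Gaussians over the Möbius group.

**Theorem 1.1.** *Let $d\ge2$ and $\sigma,T>0$. In (1) and (2), let $N\ge20$ be even, let the $x_i(0)$ be i.i.d. with a bounded density $f_0$, and put*
$$\gamma_N:=(d-1)(N-2)-4.$$

1. *(Probability of splitting) There are $C,\varepsilon_0>0$, depending only on $d$ and $\|f_0\|_\infty$, such that for $0<\varepsilon\le\varepsilon_0$ and all controls in (1.1),*
$$\mathbb P(T_\varepsilon\le T)\le C^N\varepsilon^{\gamma_N}\Big(1+\sigma T+\mathbb E\int_0^T|u_t|\,dt\Big).$$

2. *(Cost of splitting) There are $C,\varepsilon_0>0$, depending only on $d,\sigma,T$ and $\|f_0\|_\infty$, such that for $0<\varepsilon\le\varepsilon_0$,*
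$$C^{-N}\varepsilon^{-\gamma_N}\le\mathcal C_N(\varepsilon)\le C^N\varepsilon^{-\gamma_N}.$$
*The upper bound holds from every initial configuration, with $\Psi=0$ and a feedback gain taking three values.*

3. *(Mean-field obstruction) Let $f$ solve (1.3) with arbitrary bounded measurable deterministic $\Psi,u$, starting from a probability measure $f_0$. Then, with $C$ depending only on $d$,*
$$\mathcal R(f_t)\le C\min\big\{\mathcal R(f_0),\,1+(\sigma t)^{-(d-1)/2}\big\},\qquad t>0.$$

**Remark 1.1.** (i) For fixed small $\varepsilon$, the cost is finite and exponential in $N$. By contrast, (3) and (2.2) below give $f_t(x)f_t(y)\le C\|f_0\|_\infty^2|x-y|^{-2(d-1)}$. Hence the mean-field density is never $\varepsilon$-split for small $\varepsilon$.

(ii) The power of $t$ in (3) is optimal, as the heat flow from $\frac12(\delta_e+\delta_{-e})$ shows.

(iii) In (2) the split occurs at a random time. We do not claim that it can be maintained, or that it can be achieved without feedback. The bound $N\ge20$ has not been optimized.

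Section 2 describes the system in a moving Möbius frame and collects facts about the sphere. Section 3 proves the three assertions in order.

## 2. Preliminaries

We write $n=d-1$, $\mathbb S=\mathbb S^{d-1}$, $k=N/2$ and $w(x,y)=1-x\cdot y=\frac12|x-y|^2$. Rescaling time, which leaves $\int|u|\,dt$ unchanged, we assume $\sigma=1$. The constants $c,C$ never depend on $N$, $\varepsilon$ or the controls. We fix a smooth function $\chi:[0,\infty]\to[0,1]$ with $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[1,\infty]$.

### 2.1. The system in a moving frame

For $p=(p_0,\bar p)$ and $q=(q_0,\bar q)$ in $\mathbb R^{1+d}$, let $[p,q]=p_0q_0-\bar p\cdot\bar q$. Put $o=(1,0)$ and $\hat x=(1,x)$, so that $w(x,y)=[\hat x,\hat y]$. The Möbius group $G=SO^+(1,d)$ acts on $\mathbb S$ through the rays of the vectors $\hat x$. Its Haar measure $dh$ is left and right invariant.

For $h\in G$ we always write
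$$p=ho,\qquad\phi(y)=[p,\hat y].$$
Then $p_0\ge1$, $(2p_0)^{-1}\le\phi\le2p_0$ and $|\nabla\phi|+|\Delta\phi|\le Cp_0$. If $y=hx$ and $y'=hx'$, then
$$h\hat x=\hat y/\phi(y),\qquad w(y,y')=\phi(y)\phi(y')\,w(x,x'). \tag{2.1}$$
Thus $h$ is conformal and stretches lengths at $x$ by $\phi(y)$. For a density $f$, this gives
$$h_\#f(y)=f(x)\phi(y)^{-n},\qquad h_\#f(y)\,h_\#f(y')\,w(y,y')^n=f(x)f(x')\,w(x,x')^n. \tag{2.2}$$
The functions $\phi^{-n}$ are exactly the Poisson kernels, so $\mathcal R(f)=\inf_h\|h_\#f\|_\infty$. Conformality also gives
$$\Delta(\varphi\circ h)=(\mathcal L_p\varphi)\circ h,\qquad\mathcal L_p:=\phi^2\Delta-(n-2)\phi\nabla\phi\cdot\nabla. \tag{2.3}$$

The drift in (1.1) is the infinitesimal action of
$$A_t=\begin{pmatrix}0&u_t^{\top}\\u_t&\Psi_t\end{pmatrix}.$$
In particular, it annihilates every smooth $G$-invariant function of $(x_1,\dots,x_N)$. The next lemma is the Watanabe–Strogatz change of variables with the noise retained. The function $H$ in it is the potential of [WS, LMS].

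**Lemma 2.1.** *Let $\dot h_t=-h_tA_t$ and $y_i=h_tx_i$. For smooth $\varphi$, the process $\varphi(y_i)$ has drift $\mathcal L_p\varphi(y_i)$ and quadratic variation rate $2\phi^2|\nabla\varphi|^2(y_i)$. Under (1.2),*
$$\dot p_0=\kappa\Big(p_0-\frac1N\sum_i\frac1{\phi(y_i)}\Big),$$
*and $H:=\frac1N\sum_i\log\phi(y_i)$ has drift $\kappa|J|^2+O(p_0^2)$.*

*Proof.* The motion of $h_t$ cancels the drift of $x_i$, so the first claim follows from Itô's formula and (2.3). Next, $\dot p=-h(0,u)$ and $(0,u)=\kappa(\frac1N\sum\hat x_i-o)$. By (2.1), this gives the formula for $\dot p_0$. It also gives
$$\frac1N\sum_i\frac{[\dot p,\hat y_i]}{\phi(y_i)}=-\frac1N\sum_i[(0,u),\hat x_i]=\kappa|J|^2.$$
Finally, $\mathcal L_p\log\phi=\phi\Delta\phi-(n-1)|\nabla\phi|^2=O(p_0^2)$. ∎

### 2.2. Preliminaries on the unit sphere

Fix a pole $e$ and set
$$a(y)=4\,\frac{1-y\cdot e}{1+y\cdot e},\qquad B_\pm=\{y:a(\pm y)\le1\}=\{y:\pm y\cdot e\ge\tfrac35\},\qquad\phi_\pm=\phi(\pm e).$$
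Thus $a=|\xi|^2$ in stereographic coordinates $\xi$ centered at $e$ and isometric at $e$. We have $a(y)a(-y)=16$ and $a(y)\ge|y-e|^2$. If $y\cdot e\ge0$, then also $a(y)\le2|y-e|^2$.

Let $b_\theta\in G$ be the dilation $\xi\mapsto\mathrm e^\theta\xi$. Replacing $h$ by $b_\theta h$ multiplies $\phi_\pm$ by $\mathrm e^{\pm\theta}$. The group $G$ is transitive on pairs of distinct points, so the map $h\mapsto h(e,-e)$ is a submersion. The stabilizer of $(e,-e)$ is $\{b_\theta\}\times SO(d-1)$.

**Lemma 2.2.** *(i) For every $h\in G$, we have $\phi\ge p_0/5$ on one of the caps $B_\pm$. On that cap $h^{-1}$ is $C/p_0$-Lipschitz.*

*(ii) For $z\in\mathbb S\times\mathbb S$, $R\ge1$, and $\varphi\ge0$ supported in $B_+\times B_-$,*
$$\int_{\{R\le p_0\le2R\}}\varphi(hz)\,dh\le C\iint\varphi.$$

*Proof.* (i) If $\bar p\cdot e\le0$, then $\bar p\cdot y\le\frac45p_0$ on $B_+$. Otherwise the same holds on $B_-$. The caps are geodesically convex, and $h^{-1}$ stretches lengths by $1/\phi$.

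(ii) We may assume that $h_1z=(e,-e)$ for some $h_1$, since otherwise the integrand vanishes. The set $B_+\times B_-$ is compact and misses the diagonal. Hence there is a fixed compact $\mathcal K\subset G$ with
$$\{h:hz\in B_+\times B_-\}\subset\bigcup_{j\in\mathbb Z}\mathcal Kb_jh_1.$$
On the $j$-th set, $p_0$ is comparable to $\mathrm e^j\phi_++\mathrm e^{-j}\phi_-$, with $\phi_\pm$ evaluated at $h_1$. So at most $C$ of these sets meet $\{R\le p_0\le2R\}$. By right invariance, each contributes at most $\int_{\mathcal K}\varphi(g(e,-e))\,dg$. The submersion property bounds this by $C\iint\varphi$. ∎

We also recall the heat kernel bounds and Nash's inequality.

**Lemma 2.3.** *Let $0<t\le1$. The heat kernel of $\mathbb S$ satisfies*
$$c\,t^{-n/2}\mathrm e^{-C|x-y|^2/t}\le\mathsf k_t(x,y)\le C\,t^{-n/2}. \tag{2.4}$$
*For a cap $B$ of radius $\rho$ and $\varphi\in H^1(\mathbb S)$,*
$$\|\varphi\|_{L^2(B)}\le\sqrt t\,\|\nabla\varphi\|_2+C(\rho^2/t)^{n/4}\|\varphi\|_2. \tag{2.5}$$
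*For $\psi\in H^1(\mathbb S\times\mathbb S)$,*
$$\|\psi\|_2^{2+2/n}\le C\|\psi\|_{H^1}^2\|\psi\|_1^{2/n}. \tag{2.6}$$

*Proof.* The bounds (2.4) and (2.6) are classical [LY, Na]. For (2.5), use $\|\varphi-\mathrm e^{t\Delta}\varphi\|_2\le\sqrt t\|\nabla\varphi\|_2$ and $\|\mathrm e^{t\Delta}\varphi\|_\infty\le Ct^{-n/4}\|\varphi\|_2$. ∎

## 3. Splitting for the particle system and the mean-field PDE

### 3.1. Proof of Theorem 1.1(1)

We may assume that $\mathsf M:=1+T+\mathbb E\int_0^T|u|\,dt$ is finite. For a set $Q$ of four indices, put
$$J_Q=\frac14\sum_{i\in Q}x_i,\qquad U_Q=1-|J_Q|^2=\frac1{16}\sum_{i,j\in Q}w(x_i,x_j).$$
Let $\mathcal O\subset\mathbb S^N$ be the open set on which every $U_Q$ is positive. We first show that keeping four particles close together requires effort.

**Lemma 3.1.** *The process almost surely stays in $\mathcal O$ on $[0,T]$, and $\mathbb E\int_0^TU_Q^{-1}dt\le C\mathsf M$ for every $Q$.*

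*Proof.* On $\mathbb S^N$ we have $\Delta U_Q=2n(\frac34-U_Q)$ and
$$|\nabla U_Q|^2=\frac14\sum_{i\in Q}|P(x_i)(J_Q-x_i)|^2\le U_Q.$$
Hence $\Delta\log U_Q\ge\frac1{2U_Q}-2n$. The drift changes $w(x_i,x_j)$ at rate $-w(x_i,x_j)\,u\cdot(x_i+x_j)$, so it changes $\log U_Q$ at rate at most $2|u|$ in absolute value.

Let $\rho$ be the minimum of $T$ and the first time at which $U_Q\le\eta$. Itô's formula gives
$$\mathbb E\log\frac1{U_Q(\rho)}+\frac12\,\mathbb E\int_0^\rho\frac{dt}{U_Q}\le\mathbb E\log\frac1{U_Q(0)}+2nT+2\,\mathbb E\int_0^T|u|\,dt\le C\mathsf M,$$
since $f_0$ is bounded. Both terms on the left are nonnegative. Letting $\eta\to0$ proves both claims. ∎

Next we introduce a Gaussian for one pair of particles. For $z=(y,y')$ and $\tau>0$, let
$$s(z)=a(y)+a(-y'),\qquad\Gamma(\tau,z)=\chi(s)\,\tau^{-n}\mathrm e^{-s/4\tau}.$$
On functions of $\tau$ and of any number of points $y_i\in\mathbb S$, define
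$$\mathcal B\varphi=\frac d{d\theta}\Big|_{\theta=0}\varphi(\tau,b_\theta y_1,b_\theta y_2,\dots),\qquad\mathcal V_p=\alpha\,\partial_\tau-\frac\beta{2\tau}\,\mathcal B,\qquad\mathcal D_p=\sum_i\mathcal L_p^{(y_i)}-\mathcal V_p,$$
where $\alpha=\frac12(\phi_+^2+\phi_-^2)$ and $\beta=\frac12(\phi_+^2-\phi_-^2)$. Since $\phi_\pm=p_0\mp\bar p\cdot e$,
$$p_0^2\le\alpha\le2p_0^2,\qquad|\beta|\le\alpha. \tag{3.1}$$
The lower bound says that no frame can suppress the noise at both poles.

**Lemma 3.2.** *For $0<\tau\le1$,*
$$|\mathcal D_p\Gamma|\le Cp_0^2\big(\tau^{-3/4}\,\Gamma+\tau^{3n}\mathbf 1_{\{s\le1\}}\big).$$

*Proof.* Use stereographic coordinates $\xi$ for $y$ at $e$ and $\xi'$ for $y'$ at $-e$, so that $s=|\xi|^2+|\xi'|^2$.

Suppose first that $s<\frac12\tau^{5/6}$, so that $\chi(s)=1$. Then $\mathcal B\Gamma=-\frac{|\xi|^2-|\xi'|^2}{2\tau}\Gamma$, and therefore
$$\mathcal V_p\Gamma=\Big[\phi_+^2\Big(\frac{|\xi|^2}{4\tau^2}-\frac n{2\tau}\Big)+\phi_-^2\Big(\frac{|\xi'|^2}{4\tau^2}-\frac n{2\tau}\Big)\Big]\Gamma=(\phi_+^2\Delta_\xi+\phi_-^2\Delta_{\xi'})\Gamma.$$
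On $B_+$, formula (2.3) gives $\mathcal L_p=(\phi_+^2+O(p_0^2|\xi|))\Delta_\xi+O(p_0^2)\cdot\nabla_\xi$, and likewise on $B_-$. Hence
$$|\mathcal D_p\Gamma|\le Cp_0^2\Big(\frac{s^{3/2}}{\tau^2}+\frac{s^{1/2}}\tau\Big)\Gamma\le Cp_0^2\tau^{-3/4}\Gamma.$$

If $\frac12\tau^{5/6}\le s\le1$, each term of $\mathcal D_p\Gamma$ is bounded by $Cp_0^2\tau^{-n-2}\exp(-\tau^{-1/6}/8)\le Cp_0^2\tau^{3n}$. If $s>1$, all terms vanish. ∎

Fix a set $I$ of $k$ indices. Match it with its complement to form pairs $z_l=(x_{i_l},x_{j_l})$, $l=1,\dots,k$, with $i_l\in I$ and $j_l\notin I$. For $A\subset\{1,\dots,k\}$, let $\Gamma_A=\prod_{l\in A}\Gamma(\tau,z_l)$. With a large constant $\Lambda=\Lambda(d)$, define
$$F=\sum_{|A|\ge4}\Gamma_A,\qquad Z(\tau,x)=\chi(\tau)\,\mathrm e^{\Lambda N\tau^{1/4}}F(\tau,x),\qquad\Phi_I(x)=\int_G\int_0^1Z(\tau,hx)\,\tau\,d\tau\,dh.$$
The sum over $A$ is what makes the estimates uniform in $N$. The error caused by an outlying pair is absorbed by the term which omits that pair.

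**Lemma 3.3.** *The function $\Phi_I\ge0$ is smooth and $G$-invariant on $\mathcal O$. Moreover:*

*(i) $\Delta\Phi_I\le C^N\sum_QU_Q^{-1}$ on $\mathcal O$.*

*(ii) $\mathbb E\,\Phi_I(x(0))\le C^N$.*

*(iii) If $x\in\mathcal O$ satisfies (1.4) with this $I$ and with $\varepsilon\le\varepsilon_0(d)$, then $\Phi_I(x)\ge C^{-N}\varepsilon^{-\gamma_N}$.*

*Proof.* Invariance follows from the right invariance of $dh$. Let $\mathbf 1_A(x)$ be the indicator that $s(z_l)\le1$ for all $l\in A$. If $\mathbf 1_A(hx)=1$ and $|A|\ge4$, then each cap $B_\pm$ contains four of the points $hx_i$. Lemma 2.2(i) then gives
$$p_0^2\le C\max_QU_Q(x)^{-1}. \tag{3.2}$$
Thus, for $x$ in a compact subset of $\mathcal O$, the integrand is supported in a compact set of $h$. On that set $\sum_{l\in A}s(hz_l)$ is bounded away from zero whenever $|A|\ge4$. So the integrand and its derivatives vanish to infinite order at $\tau=0$. This proves smoothness and justifies the integrations by parts below.

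• *(Proof of (i)).* The factors of $\Gamma_A$ involve different particles and $\mathcal V_p$ is of first order. Hence
$$\mathcal D_p\Gamma_A=\sum_{l\in A}\Gamma_{A\setminus\{l\}}\,\mathcal D_p\Gamma(\tau,z_l).$$
We insert Lemma 3.2. If $|A|\ge5$, then $\Gamma_{A\setminus\{l\}}$ is a term of $F$, and each such term arises at most $k$ times. If $|A|=4$, then $\tau^{3n}\mathbf 1_{\{l\}}\Gamma_{A\setminus\{l\}}\le\mathbf 1_A$. Therefore
$$\mathcal D_pF\le Cp_0^2\Big(N\tau^{-3/4}F+\sum_{|A|=4}\mathbf 1_A\Big).$$
By (3.1), applying $-\alpha\partial_\tau$ to the factor $\mathrm e^{\Lambda N\tau^{1/4}}$ cancels the first term once $\Lambda\ge4C$. On the support of $\chi'(\tau)$ we have $F\le C^N\sum_{|A|=4}\mathbf 1_A$. It follows that
$$\mathcal D_pZ\le C^Np_0^2\sum_{|A|=4}\mathbf 1_A. \tag{3.3}$$

Along $h\mapsto b_\theta h$ we have $d\beta/d\theta=2\alpha$. By left invariance,
$$\int_G\beta\,(\mathcal BZ)(\tau,hx)\,dh=-2\int_G\alpha\,Z(\tau,hx)\,dh.$$
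Also $\int_0^1\tau\,\partial_\tau Z\,d\tau=-\int_0^1Z\,d\tau$. These two identities show that
$$\int_G\int_0^1(\mathcal V_pZ)(\tau,hx)\,\tau\,d\tau\,dh=0.$$
By (2.3) and (3.3), we conclude that
$$\Delta\Phi_I(x)=\int_G\int_0^1(\mathcal D_pZ)(\tau,hx)\,\tau\,d\tau\,dh\le C^N\sum_{|A|=4}\int_Gp_0^2\,\mathbf 1_A(hx)\,dh.$$
Apply Lemma 2.2(ii) to one pair of $A$. It shows that the shell $\{R\le p_0\le2R\}$ contributes at most $CR^2$ to the last integral. Summing over the dyadic $R$ allowed by (3.2) proves (i).

• *(Proof of (ii)).* Let $q(\tau,h)=\mathbb E\,\Gamma(\tau,hz_1(0))$, and note that $\iint\Gamma\le C$. By (2.2), the density of $hz_1(0)$ on $B_+\times B_-$ is at most $C\|f_0\|_\infty^2$. By (2.2) and Lemma 2.2(i), the probability of this set is at most $Cp_0^{-n}$. Together with Lemma 2.2(ii), these facts give
$$q\le C\min\{1,(\tau p_0)^{-n}\},\qquad\int_{\{R\le p_0\le2R\}}q\,dh\le C.$$
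The pairs are independent at time zero, so
$$\int_G\mathbb EF(\tau,hx(0))\,dh\le C^N\int_Gq^2\,dh\le C^N\sum_{j\ge0}\min\{1,(2^j\tau)^{-n}\}\le C^N\log\frac2\tau.$$
Integration in $\tau$ proves (ii).

• *(Proof of (iii)).* By invariance, we may assume that the point $e$ in (1.4) is our pole. Put $d_l^2=|x_{i_l}-e|^2+|x_{j_l}+e|^2$, so that $\sum_ld_l^2\le N\varepsilon^2$.

Consider those $h$ in a fixed compact neighborhood of the identity which move each of $\pm e$ by at most $\varepsilon$. By the submersion property, they form a set of measure at least $c\varepsilon^{2n}$. Let $A=\{l:d_l\le c_*\}$ with $c_*=c_*(d)$ small. For these $h$ and small $\varepsilon_0$,
$$s(hz_l)\le C(d_l^2+\varepsilon^2)\le\tfrac12\quad(l\in A),\qquad|A|\ge k-CN\varepsilon^2\ge4.$$
For $\tau\in[\varepsilon^2,2\varepsilon^2]$, it follows that
$$Z(\tau,hx)\ge(2\varepsilon^2)^{-n|A|}\mathrm e^{-CN}\ge C^{-N}\varepsilon^{-nN},$$
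because $\varepsilon^2\log(1/\varepsilon)$ is bounded. The integral of $\tau\,d\tau$ over this interval is at least $\varepsilon^4$. Hence $\Phi_I(x)\ge C^{-N}\varepsilon^{-nN+2n+4}=C^{-N}\varepsilon^{-\gamma_N}$. ∎

*Proof of Theorem 1.1(1).* Let $\Phi=\sum_I\Phi_I$, a sum of at most $2^N$ terms. Since $\Phi$ is invariant, the controls do not appear in Itô's formula for $\Phi(x(t))$. Localization in $\mathcal O$, Fatou's lemma and Lemmas 3.1 and 3.3 yield
$$C^{-N}\varepsilon^{-\gamma_N}\,\mathbb P(T_\varepsilon\le T)\le\mathbb E\,\Phi(x(T_\varepsilon\wedge T))\le C^N+C^N\sum_Q\mathbb E\int_0^T\frac{dt}{U_Q}\le C^N\mathsf M.\qquad∎$$

### 3.2. Proof of Theorem 1.1(2)

We first construct the feedback for the upper bound, where we may assume $T\le1$. Set
$$\nu=n(k-1)\ge9,\qquad\delta=c_0\varepsilon^2,\qquad\ell^2=K^{-N}\delta^{\nu-2},\qquad R^2=\frac1{\delta\ell^2},$$
$$M_+=\frac{K_1N}{\ell^2},\qquad t_1=\frac{c_1\delta}{NR^2},\qquad M_-=\frac{K_2\log R}{\delta^2t_1}.$$
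Note that $\gamma_N=2(\nu-2)$. The small constants $c_0,c_1$ and the large constant $K_2$ depend only on $d$. The large constant $K_1$ depends on $d$ and $T$, and $K$ is chosen last.

We use two closed sets of configurations. In both definitions $|I|=k$.

- A configuration is *compressed* if $\sum_{i\in I}|x_i-v|^2\le2N\ell^2$ for some $I$ and some $v\in\mathbb S$.
- It is *separated* if there are $I$ and $i_0\in I$ such that $|x_i-x_{i_0}|\le\delta\ell$ for $i\in I$ and $|x_j-x_{i_0}|\ge\ell$ for $j\notin I$.

The *search* uses $\kappa=M_+$ until the configuration is compressed. It then uses $\kappa=0$ for a time $\ell^2$, which we call a *trial*, and repeats.

Our control follows the search until the configuration is separated. It then uses $\kappa=-M_-$ for a time $t_1\le T/2$, and $\kappa=0$ afterwards. If no separation has occurred by time $T/2$, it uses $\kappa=0$ from then on. Throughout, $\Psi=0$.

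**Lemma 3.4.** *With probability at least $0.9$, the uninterrupted search completes $\lfloor T/(4\ell^2)\rfloor$ trials by time $T/2$.*

*Proof.* Let $D=\frac1N\sum_i|P(x_i)J|^2\le|J|^2$. We claim that $D\ge\ell^2|J|^2$ unless the configuration is compressed. Indeed, if $J\ne0$ and $v=J/|J|$, then
$$D=\frac{|J|^2}N\sum_i\big(1-(x_i\cdot v)^2\big).$$
After changing the sign of $v$ if necessary, at least $k$ particles have $x_i\cdot v\ge0$. These satisfy $|x_i-v|^2\le2(1-(x_i\cdot v)^2)$, which proves the claim.

Let $\eta=(K_1N^2)^{-1}$ and $V=(|J|^2+\eta)^{1/2}\le2$. We have $\Delta|J|^2=2n(\frac1N-|J|^2)$ and $|\nabla|J|^2|^2=4D/N$. Hence the drift of $V$ is
$$\frac{\kappa D+n(\frac1N-|J|^2)}V-\frac D{NV^3}\ \ge\ \frac{\kappa D}V+\frac\eta{NV^3}-n.$$
During the search this is at least $-n$. While $\kappa=M_+$, it is at least $\sqrt{K_1/8}-n$. To see this, use the second term if $|J|^2\le\eta$, and the first term and the claim otherwise.

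So the expected time in $[0,T/2]$ with $\kappa=M_+$ is at most $C/\sqrt{K_1}$. For large $K_1$, this time is at most $T/4$ with probability at least $0.9$. The remaining time is spent in trials. ∎

**Lemma 3.5.** *Conditionally on the past, each trial reaches a separated configuration with probability at least $C^{-N}\delta^{\nu-2}$, where $C=C(d)$.*

*Proof.* During a trial the particles are independent Brownian motions. We use the classical occupation time bound for hitting probabilities. Start the clock at the beginning of the trial, take $I$ and $v$ from the compressed initial configuration, and fix $i_0\in I$. Let $E_t$ be the event that $|x_i(t)-x_{i_0}(t)|\le\delta\ell$ for all $i\in I$.

For $t\in[\ell^2/2,\ell^2]$, the bound (2.4) shows that the density of $x_i(t)$ is at least $c\ell^{-n}\exp(-C|x_i(0)-v|^2/\ell^2)$ on the ball $B(v,2\ell)$. Multiplying over $i\in I$ gives $\mathbb P(E_t)\ge C^{-N}\delta^\nu$.

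From any starting point, the upper bound in (2.4) gives
$$\int_0^{\ell^2}\mathbb P(E_t)\,dt\le\int_0^\infty\min\big\{1,(C\delta^2\ell^2/t)^{\nu/2}\big\}\,dt\le C\delta^2\ell^2.$$
Let $\rho$ be the first time $t\ge\ell^2/2$ at which $E_t$ occurs. The strong Markov property yields
$$\tfrac12\ell^2C^{-N}\delta^\nu\le C\delta^2\ell^2\,\mathbb P(\rho\le\ell^2).$$

Finally, condition on the paths of the particles in $I$, with $\rho\le\ell^2$. For $j\notin I$, the set $B(x_j(0),3\ell)\setminus B(x_{i_0}(\rho),\ell)$ has measure at least $c\ell^n$. By (2.4), it contains $x_j(\rho)$ with probability at least $c$, independently for different $j$. ∎

**Lemma 3.6.** *From a separated configuration, the gain $-M_-$ produces an $\varepsilon$-split within time $t_1$ with probability at least $0.8$.*

*Proof.* Let $h_0$ be a rotation taking $x_{i_0}$ to $e$, followed by $b_{\log R}$. We use Lemma 2.1 with this initial frame. Initially $p_0\le R$, $a(y_i)\le2\delta$ for $i\in I$, and $a(-y_j)\le16\delta$ for $j\notin I$. Thus the two halves lie within $4\sqrt\delta$ of $e$ and $-e$, respectively. Let $\rho$ be the minimum of $t_1$ and the first time at which some $y_i$ is at distance $5\sqrt\delta$ from its pole.

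• *(Estimate for the frame).* Up to time $\rho$, Lemma 2.2(i) gives $1/\phi(y_i)\le5/p_0$ for one half of the particles. For the other half, $1/\phi(y_i)\le2p_0$. By Lemma 2.1, $\dot p_0\le\frac52M_-/p_0$. Therefore
$$p_0^2\le R^2+5K_2\delta^{-2}\log R\le2R^2.$$
The last inequality holds for large $K$, since $R\ge K^{N/2}\delta^{-4}$.

• *(Estimate for the noise).* Up to time $\rho$, the coordinates of $y_i$ have drift and quadratic variation rate at most $CR^2$. By Doob's inequality,
$$\mathbb E\sup_{t\le\rho}|y_i(t)-y_i(0)|^2\le CR^2t_1=Cc_1\delta/N.$$
Hence $\mathbb P(\rho<t_1)\le Cc_1\le0.1$.

• *(Estimate for the mean).* The potential in Lemma 2.1 satisfies $|H|\le\log(3R)$ up to time $\rho$. Consequently,
$$M_-\,\mathbb E\int_0^\rho|J|^2dt\le2\log(3R)+CR^2t_1\le C\log R.$$
If $\rho=t_1$ and $|J|>\delta$ throughout, then $M_-\int_0^\rho|J|^2dt\ge K_2\log R$. This event therefore has probability at most $C/K_2\le0.1$.

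So, with probability at least $0.8$, there is a time $t\le\rho$ at which $|J|\le\delta$. At that time, Lemma 2.2(i) shows that one of the two halves, say $I'$, lies within $C\sqrt\delta$ of a point $v\in\mathbb S$ in the original coordinates. The other half satisfies
$$\sum_{j\notin I'}|x_j+v|^2=\sum_{i\in I'}|x_i-v|^2+2NJ\cdot v\le CN\delta.$$
For small $c_0$, this gives (1.4). ∎

*Proof of Theorem 1.1(2).* By Lemma 3.5, the probability that the first $\lfloor T/(4\ell^2)\rfloor$ trials take place and all fail is at most $\exp(-cT(K/C)^N)$. This is at most $0.1$ for large $K$. With Lemmas 3.4 and 3.6, we obtain $\mathbb P(T_\varepsilon\le T)\ge0.6$.

Since $\ell^{-2}\ge\delta^{-7}$ and $\log^2R\le CN^2/\delta$, every path satisfies
$$\int_0^T\kappa^2dt\le M_+^2+M_-^2t_1\le CN^2\ell^{-4}+CN\delta^{-6}\ell^{-2}\log^2R\le CN^3\ell^{-4}\le C^N\varepsilon^{-2\gamma_N}.$$
This proves the upper bound.

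For the lower bound, note that $|u|\le|\kappa|$. Part (1) and the Cauchy–Schwarz inequality give
$$\tfrac12\le C^N\varepsilon^{\gamma_N}\big(1+T+\sqrt T\,\mathcal C_N(\varepsilon)\big).$$
Since $\gamma_N\ge N/2$, we can choose $\varepsilon_0$ independently of $N$ so that $C^N\varepsilon_0^{\gamma_N}(1+T)\le\frac14$. The lower bound follows. ∎

### 3.3. Proof of Theorem 1.1(3)

We apply the iteration of Nash and Moser, in the form used by Alikakos [Al], to the invariant two-point function in (2.2). In this subsection, constants depend only on $d$. For a smooth positive probability density $f$, put
$$\Pi(x,y)=f(x)f(y),\qquad\Theta[f]=\max\,\Pi w^n,\qquad E_r=\iint(\Pi w^n)^{r-1}\,\Pi.$$
These last two quantities are Möbius invariant by (2.2). Moreover, $E_1=1$ and $E_r^{1/r}\to\Theta[f]$ as $r\to\infty$.

**Lemma 3.7.** *We have $\mathcal R(f)^2\le\Theta[f]\le2^n\mathcal R(f)^2$.*

*Proof.* Since $\max f\phi^n\ge p_0^n\min f$, the infimum defining $\mathcal R(f)$ is attained. By invariance we may assume that it is attained at $p=o$, so $\mathcal R(f)=\max f$. The upper bound follows from $w\le2$.

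The maximum points of $f$ cannot all lie in an open hemisphere $\{v\cdot y>0\}$. Otherwise $p=(\cosh\theta,v\sinh\theta)$ would give a smaller value for small $\theta>0$. Hence two maximum points satisfy $w\ge1$, which gives the lower bound. ∎

For $r\ge4$, write
$$m=n(r-1),\qquad\psi=\Pi^{r/2}w^{m/2},\qquad\mathcal E=\|\psi\|_{H^1}^2,\qquad Y=E_r/E_{r/2}^2.$$
Then $E_r=\|\psi\|_2^2$ and $E_{r/2}=\iint\psi w^{-n/2}$. In particular, (2.6) gives
$$\mathcal E\ge cY^{1/n}E_r. \tag{3.4}$$
The product structure of $\Pi$ yields the following Hardy-type inequality.

**Lemma 3.8.** *If $Y\ge1$, then $\iint\psi^2/w\le CY^{-1/(5n)}\mathcal E$, with $C$ independent of $r$.*

*Proof.* Let $S=\int f^r$, and define $\lambda$ by $\lambda^m=E_r/S^2$. We first show that
$$E_r/\lambda\le C\mathcal E. \tag{3.5}$$
By averaging, there is $x_0$ with $\int f(y)^rw(x_0,y)^m\,dy\le S\lambda^m$. Let $B=\{w(x_0,\cdot)\le8\lambda\}$. For $x,y\notin B$,
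$$w(x,y)\le2w(x,x_0)+2w(y,x_0)\le\frac{w(x,x_0)\,w(y,x_0)}{2\lambda}.$$
Thus $\iint_{B^c\times B^c}\psi^2\le2^{-m}E_r$, and by symmetry $\iint_{B\times\mathbb S}\psi^2\ge E_r/4$.

Take $t=C_1\lambda$ with $C_1$ large. If $t\le1$, then (2.5) in the variable $x$ gives $E_r\le16t\|\nabla\psi\|_2^2$. If $t>1$, then $E_r/\lambda\le C_1E_r$. This proves (3.5).

Now let $L=Y^{1/(5n)}$ and $\eta=E_r^{-1}\iint_{\{w\le L\lambda\}}\psi^2\le1$. Hölder's inequality on $\{w\le L\lambda\}$ gives
$$\iint\frac{\psi^2}w\le\frac{E_r}{L\lambda}+(\eta E_r)^{1-1/m}S^{2/m}\le\Big(\frac1L+\eta^{1/2}\Big)\frac{E_r}\lambda.$$
If $\eta\le L^{-2}$, we conclude by (3.5).

Otherwise, apply (2.6) to $\chi(w/(2L\lambda))\psi$. Its squared $H^1$ norm is at most $C\mathcal E$, by (3.5) and $|\nabla w|^2\le4w$. Its $L^1$ norm is at most $(2L\lambda)^{n/2}E_{r/2}$. Hence
$$\eta^{1+1/n}E_r/\lambda\le CLY^{-1/n}\mathcal E=CL^{-4}\mathcal E.$$
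Since $\eta^{1/2}\le L^3\eta^{1+1/n}$ in this case, the lemma follows. ∎

*Proof of Theorem 1.1(3).* Suppose first that $f_0$ is smooth and positive. By invariance, the transport term in (1.3) does not contribute to $\dot E_r$. Integrating the diffusion term by parts and using $|\nabla w|^2\le4w$, we find
$$\begin{aligned}\dot E_r&=-\frac{4(r-1)}r\iint|\nabla\Pi^{r/2}|^2w^m-2m\iint\Pi^{r/2}w^{m-1}\,\nabla\Pi^{r/2}\cdot\nabla w\\&\le-2\iint|\nabla\Pi^{r/2}|^2w^m+4m^2\iint\frac{\psi^2}w\\&\le-\mathcal E+E_r+6m^2\iint\frac{\psi^2}w.\end{aligned}$$
Lemma 3.8 and (3.4) now give
$$\dot E_r\le-cY^{1/n}E_r\qquad\text{whenever }Y\ge C_0r^{10n}. \tag{3.6}$$

We use the following comparison. If $\dot y\le-cy^{1+1/n}$ whenever $y\ge y_*$, then for $t>t'$,
$$y(t)\le\max\big\{y_*,\ \min\{y(t'),\,C(t-t')^{-n}\}\big\}.$$
By (3.6), this applies to $y=E_4^{1/3}$, because $E_2\le E_4^{1/3}$ implies $Y\ge y$ for $r=4$. It also applies to $y=E_r/\mu^2$ on any interval where $E_{r/2}\le\mu$.

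Fix $t>0$, and make either of the following two choices for $j\ge2$:
$$\Theta_*=(1+1/t)^n,\qquad\mu_j=\sup_{[(1-2^{1-j})t,\,t]}E_{2^j};$$
$$\Theta_*=\Theta[f_0]\ge1,\qquad\mu_j=\max\Big\{\Theta_*^{2^j-1},\ \sup_{[0,t]}E_{2^j}\Big\}.$$
For the second choice, note that $E_r(0)\le\Theta_*^{r-1}$. In both cases the comparison gives
$$\mu_2\le C\Theta_*^3,\qquad\Theta_*\mu_j\le C^j(\Theta_*\mu_{j-1})^2\quad(j\ge3).$$
Taking $2^j$-th roots and letting $j\to\infty$, we obtain $\Theta[f_t]\le C\Theta_*$. Lemma 3.7 turns this into the asserted bound.

Finally, approximate a general $f_0$ weakly by smooth positive densities $f_0^j$. If $\mathcal R(f_0)<\infty$, we can keep $\mathcal R(f_0^j)\le2\mathcal R(f_0)$ by applying the heat flow in a nearly optimal frame. For fixed $\Psi$ and $u$, equation (1.3) is linear and $f_t^j\to f_t$ weakly.

We have shown that $f_t^j\le K\mathsf P_{\zeta_j}$, where $K$ has the asserted form and does not depend on $j$. The points $\zeta_j$ stay in a compact subset of the open ball, since otherwise $f_t$ would be a Dirac mass. Passing to a convergent subsequence gives $\mathcal R(f_t)\le K$. This completes the proof of Theorem 1.1. ∎
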